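# RANDOM RATES THAT DEPEND ON THE POINT

Claude

*Autonomous unpublished manuscript*

Hoffmann and Lepski divide the $L_2$-loss by an observable factor that becomes small when the signal depends on few variables. We put this factor inside the norm, so that it can be small on a region of unknown position where the signal is simple. Its best size turns out to depend on where the point lies in the region. For boxes we find the exact order at every point. At a vertex in dimension $d\ge3$, the effective dimension is $d-1$ instead of $d/2$. For an arbitrary convex region on which the signal is constant, we find the order up to logarithms in terms of the volumes of caps. Curved boundaries have a polynomial price from dimension 4 on, and so do flat boundaries of unknown orientation.

*AMS subject classifications.* 62G08, 62G10, 62G15, 52A20.
*Key words and phrases.* Random normalizing factors, significant variables, confidence ellipsoids, anisotropic smoothness, Macbeath regions.

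## 1. Introduction

A variable can be significant in one part of the domain and insignificant in another. Spatially adaptive estimators profit from local simplicity of this kind. We ask how much of the local gain can be observed.

Consider the model

$$X_\varepsilon(dx)=f(x)\,dx+\varepsilon W(dx),\qquad x\in\mathbb T^d=(\mathbb R/\mathbb Z)^d, \tag{1}$$

where $W$ is Gaussian white noise. The signal $f$, with Fourier coefficients $\theta_{\mathbf k}$, belongs to the anisotropic Sobolev class

$$\Sigma=\Big\{f:\ \sum_{\mathbf k\in\mathbb Z^d}|\theta_{\mathbf k}|^2\Big(1+\sum_{i=1}^d|k_i|^{2\beta_i}\Big)\le L^2\Big\}. \tag{2}$$

Put $1/\beta=\sum_i1/\beta_i$. The minimax rate in the $L_2$-norm $\|\cdot\|$ is $\varphi_\varepsilon=\varepsilon^{2\beta/(2\beta+1)}$.

Building on [15], Hoffmann and Lepski [11] replaced $\varphi_\varepsilon$ by a statistic $\rho\le\varphi_\varepsilon$ for which $E_f(\|\hat f-f\|/\rho)^p$ stays bounded over $\Sigma$. If $f$ depends only on the variables in a set $S$, their optimal $\rho$ has, with probability $1-\alpha$, the order

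$$\max\Big\{\varepsilon^{2/(2+\sum_{i\in S}1/\beta_i)},\ \big(\varepsilon^4\ln(1/\alpha)\big)^{\beta/(4\beta+1)}\Big\}. \tag{3}$$

For fixed $\alpha$ and $\beta_1=\dots=\beta_d=\beta_0$, this is $\varepsilon^{2\beta_0/(2\beta_0+d^*)}$ with effective dimension $d^*=\max\{\#S,d/2\}$. The same halving of the dimension governs the later theory of adaptive confidence balls [3–5, 13, 20].

A single number $\rho$ cannot profit from simplicity on a part of the domain, because the remaining part imposes the minimax rate. We therefore let $\rho$ be a random function and require

$$\sup_{f\in\Sigma}E_f\Big(\int\frac{(\hat f(x)-f(x))^2}{\rho(x)^2}\,dx\Big)^{p/2}\le C. \tag{4}$$

Our question is the following. *If $f$ is simple on a region of unknown position, how small can $\rho(x)$ be at a given point of that region?*

One might expect the answer (3) throughout the region. This is false. Take equal smoothness in all directions and fixed $\alpha$, and let $f$ depend on $s<d$ variables on a box of fixed size. Theorem 1 gives these optimal values.

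| Position of $x$ in the box | Effective dimension $d^*$ |
|---|---|
| Interior, or inside a facet | $\max\{s,\ d/2\}$ |
| Inside a face of codimension 2 | $\max\{s,\ d/2\}$, with a logarithmic loss if $s\le d/2$ |
| Inside a face of codimension $k\ge3$ | $\max\{s,\ (d+k)/2-1\}$ |
| Vertex, $d\ge3$ | $d-1$ |

The reason for the last line is geometric. A rough signal carried by a thin layer around the hyperplane $x_1+\dots+x_d=\text{const}$ may be plainly visible as a whole. Yet a box with its lowest vertex on the hyperplane meets very little of the layer. At no single point of the layer can such a box be ruled out, so the small rate has to be announced on much of the layer.

We add four comments.

(i) In the second term of (3), the contribution $1/\beta_i$ of every variable is halved. At a vertex, only the contributions of the two least smooth variables are halved.

(ii) For any convex region on which $f$ is constant, the price at a point is governed by the largest ratio of squared width to volume among the caps containing that point. One procedure attains it at all points together, up to logarithms (Theorem 2).

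(iii) In [11], hypotheses that can be treated separately can be treated together at no cost. Up to logarithms, this remains true for the family of all boxes with sides parallel to the axes. It fails by a polynomial factor for flat boundaries of unknown orientation when $d\ge4$ (Corollary 2).

(iv) Theorem 1 is exact up to constants. We do not determine the logarithmic factors in Theorem 2 or in the two corollaries. As in [11], the class $\Sigma$ is known.

Section 2 gives the definitions and relates them to earlier work. Section 3 states the results and Section 4 proves them. Routine arguments are in the Appendix.

## 2. Random normalizing fields

### 2.1. Formal definitions

Fix $p\ge2$ and an integer $r>\max_i\beta_i$. Let $\varepsilon\le1/3$, $\alpha=\alpha_\varepsilon\le1/20$ and $\Lambda=\ln(1/\alpha)$. The letters $C,c$ denote positive constants that depend only on $d$, the $\beta_i$, $L$, $p$, $r$ and the constant $A_0$ in the theorems. We write $|A|$ for the volume of a set and $|v|=\prod_iv_i$ for a vector of lengths.

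**Definition 1.** A *random normalizing field* is a jointly measurable function $\rho$ of $x$ and $X_\varepsilon$ with values in $(0,\varphi_\varepsilon]$. The risk of a pair $(\hat f,\rho)$ is

$$R_\varepsilon(\hat f,\rho)=\sup_{f\in\Sigma}\big(E_f\|(\hat f-f)/\rho\|^p\big)^{1/p}.$$

A *local hypothesis* $H=(V,\lambda)$ consists of a convex body $V\ni0$, called the window, and numbers $\lambda_i\in[\beta_i,r]\cup\{\infty\}$. It may depend on $\varepsilon$. We say that $f$ *satisfies $H$ at $x$* if some version of $f$ has the following property on every segment of $x+V$ parallel to the $i$th axis, for each $i$:

- If $\lambda_i=\infty$, it is constant.
- If $\beta_i<\lambda_i<\infty$, its derivative of order $\lceil\lambda_i\rceil-1$ is Hölder with exponent $\lambda_i-\lceil\lambda_i\rceil+1$ and constant $L$.
- If $\lambda_i=\beta_i$, nothing is required.

Thus "only the variables in $S$ are significant on $x+V$" corresponds to $\lambda_i=\beta_i$ on $S$ and $\lambda_i=\infty$ elsewhere.

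**Definition 2.** The *characteristic* $\operatorname{ch}(\rho,H)$ is the least $z$ such that $P_f\{\rho(x)\le z\}\ge1-\alpha$ for every $x$ and every $f\in\Sigma$ satisfying $H$ at $x$.

The requirement is imposed at every $x$ because the position of the region is unknown. The position of $0$ in $V$ describes where the point lies in the region.

**Definition 3.** A field $\rho^*$ is *$\alpha$-optimal* for a family of hypotheses if two conditions hold as $\varepsilon\to0$. First, some estimator has bounded risk with $\rho^*$. Second, for each $H$ in the family, $\operatorname{ch}(\rho,H)/\operatorname{ch}(\rho^*,H)\to0$ implies $\inf_{\hat f}R_\varepsilon(\hat f,\rho)\to\infty$.

These are the local counterparts of the definitions in [11].

### 2.2. Canonical construction

The construction of [11, Section 2.2] can be carried out at each point.

**Proposition 1.** *Suppose that the pairs $(\hat f_0,\varphi_\varepsilon)$ and $(\hat f_j,\rho_j)$, $1\le j\le N$, have risks at most $M$. Then the field $\min_j\rho_j$ admits an estimator with risk at most $M\sqrt N$. The field $\varphi_\varepsilon\wedge\sqrt N\min_j\rho_j$ admits one with risk at most $2M$.*

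### 2.3. Links to nonparametric confidence sets

If $R_\varepsilon(\hat f,\rho)\le M$, the ellipsoid $\{g:\|(g-\hat f)/\rho\|\le tM\}$ has coverage at least $1-t^{-p}$ over $\Sigma$. Its shape is learned from the data. It gives simultaneous intervals for all linear functionals $\int gf$, with half-lengths $tM\|g\rho\|$, and these are short when $g$ is supported where $f$ is simple. Our lower bounds hold in probability, so they apply to every such ellipsoid with coverage 95%.

Honest intervals at a fixed point cannot adapt (Low [17]). Picard and Tribouley [19] and Patschkowski and Rohde [18] obtain locally adaptive widths by removing functions through self-similarity conditions. No function is removed here.

The closest work on full classes concerns average coverage, a notion that goes back to Wahba [21]. The rejoinder of [11] proposes intervals of constant width at a random point, and Cai, Low and Ma [6] construct bands that cover most points and adapt to global smoothness. Condition (4) implies average coverage by Markov's inequality, and it also controls the size of the errors. Our lower bounds near the boundary concern (4) and the ellipsoids. We do not claim them for average coverage alone. We know of no earlier result in which the observable accuracy depends on the shape of a region at a point.

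Several tools have earlier sources.

- The comparison of two kernel estimators follows [16].
- The lower bounds combine Assouad's method with Ingster's random signs [12], as in [11]. Antichains play a similar role in isotonic regression [10].
- Lemma 3 rests on the relation between conical energies and projections, for which see Chang and Tolsa [7]. Random monotone paths appear in detection problems in [1].
- Lemma 6 is in the spirit of the economic cap covering of Bárány and Larman [2]. Its passage to midpoints adapts Dudley's use of a parallel surface [8].

The critical dimensions that we find, 2 for vertices and 3 for balls, are those known for empirical processes on lower layers and on convex sets [9].

## 3. Local hypotheses in anisotropic white noise

### 3.1. The case of a given box

**3.1.1. Construction of a field and an estimator.** After reflections, a box containing the origin has the form $V=\prod_i[-a_i,h_i]$ with $0\le a_i\le h_i$. We assume $\varphi_\varepsilon^{1/\beta_i}\le h_i\le1/4$ and call $(V,\lambda)$ a *box hypothesis*. For $0<z\le\varphi_\varepsilon$ put

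$$\delta_i=z^{1/\beta_i},\qquad \omega_i=h_i\wedge z^{1/\lambda_i},\qquad \bar a_i=a_i\vee\delta_i,\qquad q_i=h_i/\bar a_i. \tag{5}$$

Order the $q_i$ as $q_{(1)}\ge q_{(2)}\ge\cdots$, appending ones if $d<3$. Define

$$G=\Big(1+\ln\frac{q_{(2)}}{q_{(3)}}\Big)\prod_{i\ge3}q_{(i)},\qquad 
\Psi(z)=\frac{\varepsilon^2}{|\omega|}+\varepsilon^2\Big(\frac{\Lambda G}{|h|\,|\delta|}\Big)^{1/2}. \tag{6}$$

The function $\Psi$ is continuous and nonincreasing. The rate is

$$z_\varepsilon(H)=\max\{z\le\varphi_\varepsilon:\ z^2\le\Psi(z)\}.$$

The first term of $\Psi$ is the variance of a local estimator. The position of the point enters only through $G$.

Let $K$ be a bounded kernel supported on $[1/8,1/4]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j<r$. For any bandwidth vector $\omega$ write

$$K_\omega(u)=\prod_i\omega_i^{-1}K(u_i/\omega_i),\qquad \hat f_\omega(x)=\int K_\omega(y-x)X_\varepsilon(dy),\qquad f_\omega=E_f\hat f_\omega.$$

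Let $\hat f_0$ be this estimator with bandwidths $\varphi_\varepsilon^{1/\beta_i}$. If $z_\varepsilon(H)=\varphi_\varepsilon$, we take $(f^*,\rho^*)=(\hat f_0,\varphi_\varepsilon)$.

Otherwise use (5) with $z=z_\varepsilon(H)$. Take independent uniform variables: $\tau,\tau'$ on $[0,1]$, $\vartheta$ on $\prod_i[0,h_i/2]$, and $U,U'$ on $\prod_i[0,\bar a_i/8]$. Let $k$ be the density of

$$\zeta=|\tau-\tau'|\,\vartheta+U-U'.$$

This is a smoothed chord of a random ray pointing into the box. Define

$$T(x)=\int k(u)\big[(\hat f_\delta-\hat f_\omega)^2(x+u)-\varepsilon^2\|K_\delta-K_\omega\|^2\big]\,du.$$

With a sufficiently large constant $C_1$, set

$$(f^*(x),\rho^*(x))=\begin{cases}(\hat f_\omega(x),\,z),&T(x)\le7C_1z^2,\\ (\hat f_0(x),\,\varphi_\varepsilon),&\text{otherwise.}\end{cases}$$

**3.1.2. Main result for a given box.**

**Theorem 1.** *Let $H$ be a box hypothesis such that, at $z=z_\varepsilon(H)$,*

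$$\Lambda\le A_0\,|\bar a|/|\delta|. \tag{7}$$

*Then $R_\varepsilon(f^*,\rho^*)\le C$ and $\operatorname{ch}(\rho^*,H)\le z_\varepsilon(H)$. Conversely, every pair $(\hat f,\rho)$ satisfies*

$$\sup_{f\in\Sigma}P_f\Big\{\Big\|\frac{\hat f-f}{\rho}\Big\|\ge c\,\frac{z_\varepsilon(H)}{\operatorname{ch}(\rho,H)}\Big\}>\frac1{20}. \tag{8}$$

*In particular, $\rho^*$ is $\alpha$-optimal for $H$.*

**Remark 1.** Condition (7) always holds for fixed $\alpha$, with $A_0=\Lambda$. It also holds for polynomially small $\alpha$ if one $a_i$ stays bounded away from zero.

**Remark 2.** Fix $V$ and $\alpha$, and let $S$ be the set of significant variables. Put $I=\{i:a_i=0\}$. Remove from $I$ two indices with the smallest $\beta_i$ to obtain $I'$, which is empty if $\#I\le2$. Then

$$z_\varepsilon(H)\asymp\max\Big\{\varepsilon^{2/(2+\sum_{S}1/\beta_i)},\ (\varepsilon^4\mathcal L)^{1/(4+1/\beta+\sum_{I'}1/\beta_i)}\Big\}.$$

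Here $\mathcal L=\ln(1/\varepsilon)$ if $\#I\ge2$ and both removed $\beta_i$ are strictly smaller than all those in $I'$. Otherwise $\mathcal L=1$. This gives the table in the Introduction.

**Remark 3.** The loss extends into the interior. If $d\ge3$ and $a_i=\eta h_i\ge\delta_i$ for all $i$, then $G=\eta^{2-d}$.

### 3.2. The general case

We first treat all boxes together.

**Corollary 1.** *Any fixed number of box hypotheses satisfying (7) admit a common $\alpha$-optimal field. Moreover, there is one pair with bounded risk such that*

$$\operatorname{ch}(\rho,H)\le C(\ln(1/\varepsilon))^{(3d+1)/2}z_\varepsilon(H)$$

*for every box hypothesis satisfying (7).*

Now let $B$ be any convex body of diameter at most $1/8$, with centroid $0$. For $b\in B$, let $H_b$ be the hypothesis with window $B-b$ and all $\lambda_i=\infty$. Below, $\ell$ ranges over the affine functions with $\ell(B)=[0,1]$. Define

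$$\Gamma(b)=\sup_{\ell,\ 0<w\le1}\ \frac{w^2\,|B|}{|B\cap\{\ell\le\ell(b)+w\}|},\qquad 
z_\varepsilon(b)=\Big(\frac{\varepsilon^4\,\Gamma(b)}{|B|}\Big)^{\beta/(4\beta+1)}. \tag{9}$$

Put $\Delta(z)=\prod_i[-z^{1/\beta_i},z^{1/\beta_i}]$. Call $b$ *admissible* if $b+\Delta(z_\varepsilon(b))\subset B$, that is, if $b$ is at least one bandwidth from the boundary.

A half-space containing $b$ contains half of $b+\Delta(z)$. Hence

$$b+\Delta(z)\subset B\quad\Longrightarrow\quad 1\le\Gamma(b)\le|B|\,z^{-1/\beta}. \tag{10}$$

It follows that $z_\varepsilon(b)\le\varphi_\varepsilon$ for admissible $b$, and that $b$ is admissible whenever $b+\Delta(\varphi_\varepsilon)\subset B$.

**Theorem 2.** *Let $\alpha\ge\varepsilon^{A_0}$. There is a pair with $R_\varepsilon(f^*,\rho^*)\le C$ such that, whenever $f\in\Sigma$ is constant on a translate $y+B$,*

$$P_f\big\{\rho^*(y+b)\le C(\ln(1/\varepsilon))^{(d+5)/2}z_\varepsilon(b)\ \text{ for all admissible }b\big\}\ge1-\alpha.$$

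*Conversely, for each admissible $b$, every pair satisfies (8) with $H=H_b$ and with $z_\varepsilon(b)$ in place of $z_\varepsilon(H)$. The constants do not depend on $B$.*

**Remark 4.** In a Euclidean ball of fixed radius, a cap of width $w$ has volume of order $w^{(d+1)/2}$. At distance $\eta$ from the sphere we get $\Gamma\asymp\max\{1,\eta^{(3-d)/2}\}$. The field of Theorem 2 then also serves every unknown region that is a union of such balls.

### 3.3. Unknown orientation

Let $\sqrt d\max_i\varphi_\varepsilon^{1/\beta_i}\le\eta\le1/32$. For a unit vector $e$, let $H^e$ be the hypothesis that $f$ is constant on the window

$$V_e=\{u:\ |u|_2\le1/16,\ \langle u,e\rangle\ge-\eta\}.$$

The point is now at distance $\eta$ from a flat boundary with normal $e$.

**Corollary 2.** *Let $d\ge4$ and $\alpha\ge\varepsilon^{A_0}$. Among pairs with bounded risk, and up to powers of $\ln(1/\varepsilon)$, the smallest characteristic for a given $e$ is $\varepsilon^{4\beta/(4\beta+1)}$. In the same sense, the smallest value of $\sup_e\operatorname{ch}(\rho,H^e)$ is*

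$$\big(\varepsilon^4\eta^{(3-d)/2}\big)^{\beta/(4\beta+1)}.$$

So a flat boundary of unknown orientation costs as much as a curved one.

## 4. Proofs

### 4.1. Proof of Theorem 1

We use four lemmas. The first two are standard (compare [14]) and are proved in the Appendix.

**Lemma 1.** *Let $f\in\Sigma$ and $\omega\in(0,1]^d$. Then $(E_f\|\hat f_\omega-f_\omega\|^p)^{2/p}\le C\varepsilon^2/|\omega|$. If $\omega_i\le z^{1/\beta_i}$ for all $i$, then $\|f_\omega-f\|\le Cz$. In particular, $R_\varepsilon(\hat f_0,\varphi_\varepsilon)\le C$.*

**Lemma 2.** *Let $(D_y)$ be a bounded measurable family in $L_2$ and let $k\ge0$ be integrable. Put*

$$T=\int k(y)\Big[\Big(\int D_y\,dX_\varepsilon\Big)^2-\varepsilon^2\|D_y\|^2\Big]dy,\qquad A=\int k(y)\,D_y\otimes D_y\,dy,$$

*and $m=E_fT=\langle f,Af\rangle$. If $\Lambda,s>0$ satisfy $\varepsilon^2(\sqrt\Lambda\|A\|_{HS}+\Lambda\|A\|_{op})\le s$, then*

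$$P_f\{T>7s\}\le e^{-\Lambda}\ \text{ if }m\le s,\qquad P_f\{T\le7s\}\le e^{-\Lambda m/(16s)}\ \text{ if }m\ge29s.$$

*If $D_y=D(\cdot-y)$, then $\|A\|_{HS}\le\|k\|\,\|D\|_1\|D\|$ and $\|A\|_{op}\le\|k\|_\infty\|D\|_1^2$.*

The next lemma is the reason for the choice of $k$ in Section 3.1.1. It bounds the energy carried by all the points at which the local average is small.

**Lemma 3.** *Let $g\in L_2$ and $m(x)=Eg^2(x+\zeta)$. Then $\int g^2\,1_{\{m\le t\}}\le t$ for every $t>0$.*

*Proof.* Put $\mu=g^21_{\{m\le t\}}$ and $\Phi(u)=\int\mu(x)\mu(x+u)\,dx$. Let $Z=\tau\vartheta+U$ and $Z'=\tau'\vartheta+U'$. The function $\Phi$ is even and $U-U'$ is symmetric, so $E\Phi(\zeta)=E\Phi(Z-Z')$. Given $\vartheta$, the vectors $Z$ and $Z'$ are independent with the same law. Therefore

$$E\Phi(\zeta)=E\int\big(E[\mu(x+Z)\mid\vartheta]\big)^2dx\ge\Big(\int\mu\Big)^2.$$

On the other hand, $E\Phi(\zeta)\le\int\mu m\le t\int\mu$. $\square$

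For the lower bounds, fix a smooth $\chi$ supported in $(0,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[1/8,7/8]$. Let $z\le1$, and let $Q_j$ be finitely many disjoint open boxes whose $i$th sides are at least $z^{1/\beta_i}$. Let $\psi_j$ be the function $\chi^{\otimes d}$, transported to $Q_j$ and normalized in $L_2$. Given $u_j\ge0$, put

$$f_\sigma=\varepsilon\sum_j\sigma_ju_j\psi_j,\qquad\sigma_j\in\{-1,0,1\}.$$

**Lemma 4.** *Suppose that $u_j\le C$ and $\varepsilon^2\sum_ju_j^2\ge cz^2$. Let $\mathcal E$ be a set with $\int_{\mathcal E}\psi_j^2\ge c$ for all $j$. Suppose that each $x\in\mathcal E$ has a hypothesis $H(x)$ and an index set $J(x)$ such that*

1. *$\sum_{j\in J(x)}u_j^4\le C\Lambda$;*
2. *$f_\sigma$ satisfies $H(x)$ at $x$ whenever $\sigma$ vanishes on $J(x)$.*

*Then, for every pair $(\hat f,\rho)$ and $z'=\sup_{x\in\mathcal E}\operatorname{ch}(\rho,H(x))$,*

$$\sup_{f\in\Sigma}P_f\{\|(\hat f-f)/\rho\|\ge c'z/z'\}>1/20.$$

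*Proof.* The supports are disjoint, so $\|\partial_i^rf_\sigma\|\le Cz^{-r/\beta_i}\|f_\sigma\|$. By Hölder's inequality, the sum in (2) is at most $C\|f_\sigma\|^2/z^2$.

Multiplying all $u_j$ by a common factor below 1 preserves condition 2. We may therefore assume that every $f_\sigma$ lies in $\Sigma$, that $u_j\le1/2$, that $\sum_{J(x)}u_j^4\le\Lambda$, and that

$$w:=\varepsilon^2\sum_ju_j^2\int_{\mathcal E}\psi_j^2\ge cz^2.$$

Draw the $\sigma_j$ independently and uniformly from $\{-1,1\}$. Fix $x\in\mathcal E\cap Q_j$ with $u_j\psi_j(x)>0$. Let $P_\pm$ be the law of the data given $\sigma_j=\pm1$, and let $\nu=P_+\wedge P_-$. The mass of $\nu$ is $2P\{\mathcal N(0,1)>u_j\}\ge0.617$.

Let $P^x$ be the law of the data when the signs in $J(x)$ are replaced by zeros. Then $P^x\{\rho(x)>z'\}\le\alpha$.

The variables $Y_i=\varepsilon^{-1}\int\psi_i\,dX_\varepsilon$ are independent under each of these laws, and $d\nu/dP^x$ is a product over $i$. The factor with $i=j$ is at most 1, whether or not $j\in J(x)$. The factors with $i\in J(x)\setminus\{j\}$ are $e^{-u_i^2/2}\cosh(u_iY_i)$, and the others equal 1. Hence

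$$E^x(d\nu/dP^x)^2\le\prod_{i\in J(x)}\cosh(u_i^2)\le e^{\Lambda/2}.$$

By the Cauchy–Schwarz inequality, $\nu\{\rho(x)>z'\}\le\alpha^{1/4}\le0.473$. Under the joint law of the signs and the data,

$$P\{\hat f(x)f_\sigma(x)\le0,\ \rho(x)\le z'\}\ge\tfrac12\nu\{\rho(x)\le z'\}\ge0.072.$$

The variable $\Xi=\int_{\mathcal E}f_\sigma^2\,1\{\hat ff_\sigma\le0,\ \rho\le z'\}$ thus satisfies $\Xi\le w$ and $E\Xi\ge0.072w$. So $P\{\Xi\ge w/50\}\ge0.052$. Finally, $\|(\hat f-f_\sigma)/\rho\|^2\ge\Xi/z'^2$. $\square$

**4.1.1. Upper bound.** By Lemma 1 we may assume $z=z_\varepsilon(H)<\varphi_\varepsilon$, so that $z^2=\Psi(z)$.

*The weights.* Let $k'$ be the density of $|\tau-\tau'|\vartheta+U$. Given $|\tau-\tau'|=t$, the conditional density is at most $8^d/\prod_i(th_i\vee\bar a_i)$. The inner product of two such densities is at most this bound at the larger of the two values of $t$. The larger of two independent copies of $|\tau-\tau'|$ has density at most $8t$. Therefore

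$$\|k'\|^2\le\frac{8^{d+1}}{|h|}\int_0^1\frac{t\,dt}{\prod_i(t\vee q_i^{-1})}\le\frac{8^{d+1}}{|h|}\prod_{i\ge4}q_{(i)}\int_0^1\frac{dt}{(t\vee q_{(2)}^{-1})(t\vee q_{(3)}^{-1})}\le\frac{CG}{|h|}.$$

Since $k$ is the convolution of $k'$ with the density of $-U'$, we get $\|k\|^2\le CG/|h|$ and $\|k\|_\infty^2\le CG/(|h||\bar a|)$.

The kernel $D=K_\delta-K_\omega$ has $\|D\|_1\le C$ and $\|D\|^2\le C/|\delta|$. By Lemma 2 and (7), the operator of $T(x)$ satisfies

$$\varepsilon^2\big(\sqrt\Lambda\|A\|_{HS}+\Lambda\|A\|_{op}\big)\le C\varepsilon^2\Big(\frac{\Lambda G}{|h||\delta|}\Big)^{1/2}\le Cz^2.$$

So Lemma 2 applies with $s=C_1z^2$. The mean of $T(x)$ is $m(x)=Eg^2(x+\zeta)$, where $g=f_\delta-f_\omega$.

*The characteristic.* Let $f$ satisfy $H$ at $x$. We have $\zeta_i\in[-\bar a_i/8,5h_i/8]$, and the kernels add a displacement in $[\delta_i/8,h_i/4]$. Since $\bar a_i\le a_i+\delta_i$, the value $g(x+\zeta)$ involves only the restriction of $f$ to $x+V$.

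Pass from $K_\delta$ to $K_\omega$ one coordinate at a time. The $i$th difference vanishes if $\lambda_i\in\{\beta_i,\infty\}$. Otherwise it is at most $C\omega_i^{\lambda_i}\le Cz$ by Taylor's formula, because both kernels reproduce polynomials of degree below $r$. Thus $m(x)\le C_1z^2$ for large $C_1$, and Lemma 2 gives $P_f\{\rho^*(x)=z\}\ge1-\alpha$.

*The risk.* For any $f\in\Sigma$,

$$\Big\|\frac{f^*-f}{\rho^*}\Big\|\le\frac{\|\hat f_0-f\|}{\varphi_\varepsilon}+\frac{\|\hat f_\omega-f_\omega\|+\|f_\delta-f\|+\|g1_{\{T\le7s\}}\|}{z}.$$

Lemma 1 controls all terms but the last. For that term, use Minkowski's inequality and split the torus according to the dyadic size of $m/(29s)$. Lemmas 2 and 3 give

$$\big(E_f\|g1_{\{T\le7s\}}\|^p\big)^{2/p}\le\int g^2(x)P_f\{T(x)\le7s\}^{2/p}dx\le29s\Big(1+\sum_{j\ge0}2^{j+1}e^{-2^j/p}\Big)\le Cz^2.$$

This proves the upper bound.

**4.1.2. Lower bound.** Let $z=z_\varepsilon(H)$. One of the two terms of $\Psi(z)$ is at least $z^2/2$. In both cases we apply Lemma 4 with $H(x)=H$.

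*Case 1: $z^2\le2\varepsilon^2/|\omega|$.* Tile the torus by boxes $Q_j$ with sides $1/\lfloor1/(4\omega_i)\rfloor\in[4\omega_i,8\omega_i]$. Choose $u_j$ so that each bump $\varepsilon u_j\psi_j$ has height $c_1z$, with $c_1$ small. Then $u_j\le C$ and $\varepsilon^2\sum u_j^2\ge cz^2$.

Let $\mathcal E$ be the union of the central parts of the boxes, corresponding to $[3/8,5/8]^d$, and let $x\in\mathcal E$. If $\omega_i=h_i$, then $f_\sigma$ is constant in direction $i$ on $x+V$. If $\omega_i<h_i$, then $\omega_i^{\lambda_i}=z$, and the Hölder constant in direction $i$ is at most $Cc_1\le L$. So Lemma 4 applies with $J(x)=\varnothing$.

*Case 2: $z^2\le2\varepsilon^2(\Lambda G/(|h||\delta|))^{1/2}$.* Let $n_i$ be the largest power of 2 not exceeding $q_i$. Order the lattice $\prod_i\{0,\dots,n_i-1\}$ coordinatewise. We first construct weights $w_y\ge0$ on it such that

$$\sum_{y'\ge y}w_{y'}^2\le1\ \text{ whenever }w_y>0,\qquad\sum_yw_y\ge c(|q|G)^{1/2}. \tag{11}$$

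For this purpose, relabel so that $n_1\ge n_2\ge\cdots$, appending ones if $d<3$. Put $\mu=n_1/n_2$, $\nu=n_2/n_3$, $\mathcal H=\sum_{j=1}^\nu1/j$ and

$$\pi(y)=\lfloor y_1/\mu\rfloor+y_2+\nu\sum_{i\ge3}y_i.$$

For an integer $\pi_0$, let $\tilde w_y=1/(\pi(y)-\pi_0+1)$ if $0\le\pi(y)-\pi_0<\nu$, and $\tilde w_y=0$ otherwise. Only $Cn_2$ values of $\pi_0$ give nonzero weights, and the sum of $\tilde w_y$ over $\pi_0$ and $y$ is $|n|\mathcal H$. Fix $\pi_0$ with $\sum_y\tilde w_y\ge c|n|\mathcal H/n_2$.

Suppose that $y'\ge y$ and both weights are positive. Then $\pi(y')-\pi(y)<\nu$, so $y_i'=y_i$ for $i\ge3$. At most $\mu(j+1)$ such $y'$ have $\pi(y')-\pi(y)=j$, and each has weight at most $1/(j+1)$. Hence $\sum_{y'\ge y}\tilde w_{y'}^2\le\mu\mathcal H$. The weights $w=\tilde w/\sqrt{\mu\mathcal H}$ have sum at least $c(|n|\mathcal H\prod_{i\ge3}n_i)^{1/2}$, and (11) follows.

We now place the weights on the torus. To $y$ attach the block $\prod_i(2y_i\bar a_i,(2y_i+1)\bar a_i)$, which lies in $\prod_i(0,2h_i)$. Repeat this pattern $\lfloor1/(4h_i)\rfloor$ times with step $4h_i$ in each direction. This gives at least $c/|h|$ copies. Because of the gaps, if $x$ lies in block $y$, then $x+V$ meets only blocks $y'\ge y$ of the same copy.

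In each block with $w_y>0$ put $N=\prod_i\lfloor\bar a_i/\delta_i\rfloor$ boxes $Q_j$ with sides $\delta_i$, and set $u_j^2=(\Lambda/N)^{1/2}w_y$. By (7) and (11), $u_j\le C$.

Let $\mathcal E=\bigcup_jQ_j$, and let $J(x)$ index the boxes meeting $x+V$. Then $\sum_{J(x)}u_j^4\le\Lambda$ by (11), and $f_\sigma=0$ on $x+V$ when $\sigma$ vanishes on $J(x)$. Finally,

$$\varepsilon^2\sum_ju_j^2\ge\frac{c\,\varepsilon^2}{|h|}\big(\Lambda N|q|G\big)^{1/2}\ge c\,\varepsilon^2\Big(\frac{\Lambda G}{|h||\delta|}\Big)^{1/2}\ge cz^2.$$

Lemma 4 gives (8). $\square$

### 4.2. Proof of Theorem 2

A convex body can have polynomially many essentially different boundary points, so Proposition 1 is no longer enough. We use a covering argument instead.

Let $M(b)=(B-b)\cap(b-B)$ be the centered Macbeath region at $b$, and put

$$t(b)=\min_\ell\ell(b),\qquad v(b)=(|M(b)|/|B|)^{1/d},\qquad\kappa=1/(2d+2).$$

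By convexity, $M(\theta b+(1-\theta)b')\supset\theta M(b)+(1-\theta)M(b')$ for $0\le\theta\le1$. The caps $B\cap\{\ell\le w\}$ satisfy the same inclusion as functions of $w$. So $v$ and $\Gamma^{-1/d}$ are concave on $B$ by the Brunn–Minkowski inequality. The function $t$ is concave as a minimum of affine functions.

A homothety shows that multiplying $w$ by $\theta\ge1$ multiplies the volume of a cap by at most $\theta^d$. We also use the classical inclusion $-B\subset dB$ for a body with centroid 0. For every concave $F\ge0$ on $B$,

$$F(b+\theta u)\ge(1-\theta)F(b)\quad(u\in M(b),\ 0\le\theta\le1),\qquad F\ge\kappa\sup F\ \text{ on }B/2. \tag{12}$$

Applying the second bound to each $\ell$ gives $t\ge\kappa$ and $\Gamma\le\kappa^{-d}$ on $B/2$.

**Lemma 5.** *For interior points $b$, we have $v(b)\ge t(b)/2$ and $t(b)^2\le4^d\,\Gamma(b)\,v(b)^d$.*

*Proof.* This is a form of the comparison between caps and Macbeath regions in [2]. Separating $b$ from the open convex set $\{v>v(b)\}$ gives a cap $Q=B\cap\{\ell\le\ell(b)\}$ on which $v\le v(b)$. Then

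$$|Q|\,|M(b)|\ge\int_Q|Q\cap(2y-Q)|\,dy=2^{-d}|Q|^2.$$

Thus $\ell(b)^d|B|\le|Q|\le2^d|M(b)|$, which gives the first claim. Taking $w=\ell(b)$ in (9) gives the second. $\square$

**Lemma 6.** *Let $\gamma:B\to[0,1]$ be concave and equal to 1 on $B/2$. Put $B'=\{\gamma=1\}$ and $B''=\{\gamma\ge1/2\}$. Suppose that $t\ge2^{-J}$ and $\Gamma\le\Gamma_1$ on $B''$, where $J\ge1$ is an integer. Let $Y\subset\mathbb T^d$ and $X\subset Y+B'$ be finite. Then there are $x_i\in X$ and $y_i\in Y$, with $b_i=x_i-y_i\in B''$, such that*

$$X\subset\bigcup_i\big(x_i+\tfrac14M(b_i)\big),\qquad\sum_i|M(b_i)|^{1/2}\le CJ^{d+3}\big(\Gamma_1/|B|\big)^{1/2}.$$

*Proof.* Put $n=2J+1$. Let $F=t\,v\,\gamma^n$ on $B$ and $F=0$ elsewhere on the torus. By Lemma 5, $F\ge2^{-n}$ on $B'$.

For $x\in X$, choose $y(x)\in Y$ maximizing $F(x-y)$, and put $b(x)=x-y(x)$. All three factors of $F(b(x))$ lie in $[2^{-n},1]$. In particular, $b(x)\in B''$.

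Split $X$ into at most $n^3$ classes on which the factors lie in $[t_0,2t_0]$, $[v_0,2v_0]$ and $[g_0,2g_0]$. We work within one class. For its points,

$$F(x-y)\le8t_0v_0g_0\qquad\text{for all }y\in Y. \tag{13}$$

Consider the neighborhoods of midpoints

$$N(x)=y(x)+\tfrac12b(x)+\tfrac1{4n}M(b(x)).$$

If $\xi\in N(x)$, both $2(\xi-y(x))$ and $2(x-\xi)$ lie in $b(x)+M(b(x))/(2n)$. By (12), both lie in the convex set

$$\mathcal D=\{t\ge t_0/2,\ v\ge v_0/2,\ \gamma^n\ge g_0/2\}.$$

*Step 1: the union of the $N(x)$ has volume at most $Ct_0$.* Since $B\subset dM(0)$, there are at most $C$ points $e_k$ such that the sets $e_k+B/2$ cover $B$. Let $N_k$ consist of those $\xi\in N(x)$, for some $x$, with $2(\xi-y(x))\in e_k+B/2$.

Take $\xi\in N_k$, with its point $x$. Suppose that $\xi'=\xi-\theta e_k/2$ lies in some $N(x')$, where $0\le\theta\le1$. Put $a=2(\xi-y(x))$, $a'=2(x'-\xi')$ and $o=a-e_k\in B/2$. Then

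$$x'-y(x)=\tfrac12\big((1-\theta)a+\theta o+a'\big).$$

At this point, concavity gives $t\ge\theta\kappa/2$, $v\ge v_0/4$ and $\gamma^n\ge g_0/2$. By (13), $\theta\le\theta_0:=128t_0/\kappa$. Hence the translates $N_k-j\theta_0e_k$, for integers $0\le j\le1/(2\theta_0)$, are disjoint. So $|N_k|\le2\theta_0$.

*Step 2: points with intersecting neighborhoods are comparable.* Let $\xi\in N(x)\cap N(x')$, and write $b=b(x)$, $b'=b(x')$. Put $a=2(x-\xi)$, $a'=2(\xi-y(x'))$ and

$$b''=x-y(x')=(a+a')/2\in\mathcal D.$$

By (13), $v(b'')\le32v_0$. On the other hand,

$$M(b'')\supset\tfrac12\big(M(a)+M(a')\big)\supset\tfrac14\big(M(b)+M(b')\big).$$

If one symmetric convex body contains another and has comparable volume, it lies in a bounded dilate of the smaller one. Therefore $M(b)$, $M(b')$ and $M(b'')$ lie in bounded dilates of one another. Moreover,

$$x-x'=b''-b'=\tfrac12(a-a')+(a'-b')\in M(b'')+M(b')\subset CM(b).$$

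*Step 3: the covering.* Choose a maximal family of points $x$ with disjoint $N(x)$. By Step 1 it has at most $Cn^dt_0/(v_0^d|B|)$ members.

Every $N(x')$ meets the neighborhood of some member $x$. By Step 2, the points $x'$ attached to $x$ lie in $x+CM(b(x))$ and satisfy $M(b(x'))\supset cM(b(x))$. Take a maximal subset of them that is separated by $\frac c4M(b(x))$. It has bounded cardinality, and its sets $x'+\frac14M(b(x'))$ cover all the attached points.

The class thus contributes at most $Cn^dt_0(v_0^d|B|)^{-1/2}$ to the sum. By Lemma 5 this is at most $Cn^d(\Gamma_1/|B|)^{1/2}$. Summing over the classes completes the proof. $\square$

**4.2.1. Upper bound.** Say that an admissible point has level $j$ if $2^j\le\Gamma(b)<2^{j+1}$. Fix a nonempty level, and put

$$z=(\varepsilon^42^j/|B|)^{\beta/(4\beta+1)},\qquad\delta_i=z^{1/\beta_i},\qquad\Delta=\Delta(z).$$

Then $b+\Delta\subset B$ for the points of this level, and

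$$z^2=\varepsilon^2\big(2^j/(|B||\delta|)\big)^{1/2},\qquad\varepsilon^4\le|\delta|\le|B|. \tag{14}$$

By (10) there are at most $C\ln(1/\varepsilon)$ levels. By Proposition 1, it suffices to build for each level a pair with bounded risk whose field is at most

$$\bar z=z(\ln(1/\varepsilon))^{(d+4)/2}$$

at all points of that level, with probability at least $1-\alpha/(C\ln(1/\varepsilon))$. We may assume $\bar z<\varphi_\varepsilon$.

*The procedure.* The function $\iota(b)=\max\{\theta\ge0:b+\theta\Delta\subset B\}$ is concave, and $\iota\ge\kappa$ on $B/2$ by (12). Put

$$\gamma=\min\big\{1,\ \iota/\kappa,\ (2^j/\Gamma)^{1/d}/\kappa\big\},\qquad\Delta_0=(\kappa/16)\Delta.$$

On $B''$ we have $M(b)\supset8\Delta_0$, $\Gamma\le C2^j$ and $t\ge c\min_i\delta_i\ge c\varepsilon^4$. So Lemma 6 applies with $J\le C\ln(1/\varepsilon)$.

Let $\mathcal G$ be the grid subgroup of $\mathbb T^d$ with meshes $1/\lceil16/(\kappa\delta_i)\rceil$. It has at most $C\varepsilon^{-4}$ points, and $\mathcal G+\Delta_0=\mathbb T^d$. Put $\delta'=\kappa\delta/4$, so that $K_{\delta'}$ is supported in $\Delta_0$.

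For $y\in\mathcal G$, let $\hat\mu_y=X_\varepsilon(y+B/4)/|B/4|$ and $\mu_y=E_f\hat\mu_y$. For $b\in\mathcal G\cap B''$, put $Q(y,b)=y+b+M(b)/2$ and

$$T(y,b)=\int_{Q(y,b)}\big[(\hat f_{\delta'}-\hat\mu_y)^2-\operatorname{Var}(\hat f_{\delta'}-\hat\mu_y)\big].$$

Its mean is $m(y,b)=\int_{Q(y,b)}(f_{\delta'}-\mu_y)^2\le C$.

The operator of $T(y,b)$ is dominated by twice the sum of the operators of $\int_{Q(y,b)}\hat f_{\delta'}^2$ and $|Q(y,b)|\hat\mu_y^2$. The first has Hilbert–Schmidt norm at most $C(|M(b)|/|\delta|)^{1/2}$ by Lemma 2. The second has rank one and norm at most $4^d$. Since $|M(b)|\ge c|\delta|$, Lemma 2 applies with

$$\Lambda_1=C_2\ln(1/\varepsilon),\qquad s(b)=C\Lambda_1\varepsilon^2(|M(b)|/|\delta|)^{1/2},$$

where $C_2$ is a large constant.

Let $Y$ consist of those $y\in\mathcal G$ with $T(y,b)\le7s(b)$ for all $b\in\mathcal G\cap B''$. Put $X=(Y+B')\cap\mathcal G$, and take the covering of Lemma 6, fixed in advance for each possible $Y$. The sets $Q(y_i,b_i)$ cover $\mathcal U=X+\Delta_0$.

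For $x\in\mathcal U$, put $\rho^*(x)=\bar z$ and $f^*(x)=\hat\mu_{y_i}$, where $i$ is the first index with $x\in Q(y_i,b_i)$. Elsewhere use $(\hat f_0,\varphi_\varepsilon)$.

*The size of the field.* Let $f$ be constant on $y_0+B$, and take $y\in\mathcal G\cap(y_0+\Delta_0)$. The sets $Q(y,b)+\Delta_0$ and $y+B/4$ lie in $y_0+B$, so every $m(y,b)$ vanishes. Thus $y\in Y$ with probability at least $1-C\varepsilon^{-4}e^{-\Lambda_1}$, which is enough for large $C_2$.

Let $b$ be admissible of level $j$, and choose $x\in\mathcal G\cap(y_0+b+\Delta_0)$. Then $x-y\in b+M(b)/2$. By (12), at $x-y$ we have $\iota\ge1/2$ and $(2^j/\Gamma)^{1/d}\ge1/4\ge\kappa$. So $x-y\in B'$, and $y_0+b\in\mathcal U$ whenever $y\in Y$.

*The risk.* We have

$$\int_{\mathcal U}(f^*-f)^2\le3\|f_{\delta'}-f\|^2+3\max_{y\in\mathcal G}(\hat\mu_y-\mu_y)^2+3\sum_im(y_i,b_i).$$

The first term is at most $Cz^2$. By (14), the second has $L_{p/2}$-norm at most $C\varepsilon^2\ln(1/\varepsilon)/|B|\le C\bar z^2$.

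Outside an event of probability $C\varepsilon^{-8}e^{-\Lambda_1}$, every pair with $T(y,b)\le7s(b)$ has $m(y,b)\le29s(b)$. Then Lemma 6 and (14) bound the third term by $C\Lambda_1J^{d+3}z^2\le C\bar z^2$. On the exceptional event this term is at most $C\varepsilon^{-8}$, and its contribution is negligible for large $C_2$. So the risk is bounded.

**4.2.2. Lower bound.** Put $z=z_\varepsilon(b)$, $\delta_i=z^{1/\beta_i}$, $\Delta=\Delta(z)$ and $V=B-b\supset\Delta$. By (9), there is a cap $Q=B\cap\{\ell\le w\}$ with $\ell(b)\le w\le1$ and

$$w^2/|Q|\ge\Gamma(b)/(2|B|).$$

Let $\ell_0$ be the linear part of $\ell$. Since $b+\Delta\subset B$, we have $|\ell_0|\le w$ on $\Delta$.

Cut $V$ into at most $2/w$ slabs on which $\ell_0$ varies by at most $w$. One of them has volume at least $w|V|/2$. Let $\mathcal S$ be the union of the cells of the grid with meshes $\delta_i$ that meet this slab. Then $\mathcal S\subset2V$, and $\ell_0$ varies by at most $3w$ on $\mathcal S$.

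Let $x\in\mathcal S$, and let $y$ lie in a cell of $\mathcal S$ that meets $x+V$. Then $b+(y-x)/2\in B\cap\{\ell\le3w\}$. So there are at most $N=6^d|Q|/|\delta|$ such cells.

Place copies of $\mathcal S$ at a maximal set of points of the torus whose differences avoid $3(V-V)$. Since $V-V\subset(d+1)B$, there are at least $c/|B|$ copies. For $x$ in one copy, $x+V$ meets no other copy. It does not wrap around the torus either, because $3V\subset[-3/8,3/8]^d$.

Apply Lemma 4 to these cells, with $\mathcal E$ their union, $u_j=N^{-1/4}$, and $J(x)$ indexing the cells that meet $x+V$. Its conditions hold, since

$$\varepsilon^2\sum_ju_j^2\ge\frac{c\,\varepsilon^2w}{|\delta|\sqrt N}\ge c\,\varepsilon^2\Big(\frac{\Gamma(b)}{|B||\delta|}\Big)^{1/2}=cz^2.\qquad\square$$

### 4.3. Proofs of the corollaries

*Proof of Corollary 1.* The first claim follows from Theorem 1 and Proposition 1.

For the second, note that the construction of Section 3.1.1 is determined by the reflections and by $(z,h,\bar a,\omega)$. The risk bound used only the order relations $\delta_i\le\bar a_i\le h_i\le1/4$ and $\delta_i\le\omega_i\le h_i$, the inequality $\Psi\le Cz^2$, and (7). The bound on the characteristic remains valid if $h,\bar a,\omega$ are decreased subject to these relations.

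Let $z_\varepsilon(H)<\varphi_\varepsilon$, the other case being trivial. Round $z_\varepsilon(H)$ down to the form $z=2^{-j}\varphi_\varepsilon$ and compute (5). Then round each of $h_i,\bar a_i,\omega_i$ down to the form $2^m\delta_i$ with $m\ge0$. The required relations persist with new constants.

Since $z_\varepsilon(H)\ge\varepsilon$, at most $C(\ln(1/\varepsilon))^{3d+1}$ constructions result. Apply the second part of Proposition 1. $\square$

*Proof of Corollary 2.* The window $V_e$ contains half of every symmetric subset of the ball $\{|u|_2\le1/16\}$. So it contains a volume $cw$ of each slab $\{|\ell-\ell(0)|\le w\}$. Hence $\Gamma\asymp1$ at the point $0$ of $V_e$, and Theorem 2 gives the first claim.

Every $V_e$ contains a ball of radius $1/32$ in which $0$ lies at distance $\eta$ from the sphere. Theorem 2 for this ball and Remark 4 give the upper bound in the second claim.

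For the lower bound, put $z=(\varepsilon^4\eta^{(3-d)/2})^{\beta/(4\beta+1)}$ and $\delta_i=z^{1/\beta_i}$. Since $\eta^d\ge\varphi_\varepsilon^{1/\beta}$, we have $z\le\varphi_\varepsilon$. So the cells of the grid with meshes $\delta_i$ have diameter at most $\eta$.

Let $\mathcal E$ be the union of the cells meeting the shell $\{1/4\le|x|_2\le1/4+\eta\}$. For $x\in\mathcal E$, take $H(x)=H^e$ with $e=x/|x|_2$. The cells of $\mathcal E$ that meet $x+V_e$ lie in

$$\{y:\ |y|_2\le1/4+2\eta,\ \langle y,e\rangle\ge1/4-3\eta\}.$$

Their number is therefore at most $N=C\eta^{(d+1)/2}/|\delta|$. With $u_j=N^{-1/4}$ we get $\varepsilon^2\sum_ju_j^2\ge c\varepsilon^2\eta/(|\delta|\sqrt N)\ge cz^2$. Lemma 4 completes the proof. $\square$

## APPENDIX

**A.1. Proof of Proposition 1.** At each $x$, use an estimator whose field is smallest there. The squared normalized loss is at most $\sum_j\|(\hat f_j-f)/\rho_j\|^2$. Minkowski's inequality in $L_{p/2}$ gives the first claim. For the second, switch to $\hat f_0$ where $\sqrt N\min_j\rho_j>\varphi_\varepsilon$. $\square$

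**A.2. Proof of Lemma 1.** The variable $\hat f_\omega(x)-f_\omega(x)$ is centered Gaussian with variance $C\varepsilon^2/|\omega|$. Minkowski's inequality gives the first bound. The Fourier multiplier of $f\mapsto f_\omega-f$ is bounded by

$$C\sum_i\min\{1,|\omega_ik_i|^r\}\le Cz\sum_i|k_i|^{\beta_i}.$$

The second bound follows from (2). $\square$

**A.3. Proof of Lemma 2.** In an eigenbasis of $A$, we have $T=\sum_j\varsigma_j[(f_j+\varepsilon\xi_j)^2-\varepsilon^2]$, where $\varsigma_j\ge0$ are the eigenvalues and the $\xi_j$ are independent standard Gaussian variables. The Laplace transform of the noncentral chi-square law gives

$$\ln E_fe^{\theta(T-m)}\le\frac{\theta^2\big(\varepsilon^4\|A\|_{HS}^2+2\varepsilon^2\|Af\|^2\big)}{1-2\theta_+\varepsilon^2\|A\|_{op}},$$

as long as the denominator is positive. Since $\|Af\|^2\le\|A\|_{op}m$, the bracket is at most $s(s+2m)/\Lambda$. Markov's inequality with $\theta=\pm\Lambda/(4s)$ yields

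$$P_f\{T>7s\}\le e^{-\Lambda(13s-4m)/(8s)},\qquad P_f\{T\le7s\}\le e^{-\Lambda(2m-29s)/(16s)}.$$

These imply the two probability bounds.

If $D_y=D(\cdot-y)$, Young's inequality gives $\langle g,Ag\rangle\le\|k\|_\infty\|D\|_1^2\|g\|^2$ and

$$\|A\|_{HS}^2=\iint k(y)k(y')\langle D_y,D_{y'}\rangle^2\,dy\,dy'\le\|k\|^2\int\langle D,D_y\rangle^2dy\le\|k\|^2\|D\|_1^2\|D\|^2.\qquad\square$$
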